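# How Far Can the Guarantees of TOPS Be Improved? Survivorship Bias in Best-LLM Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

TOPS selects the best of $K$ language models from pairwise preferences. It certifies its leader once every fitted margin exceeds $z_t$ standard errors. Its guarantees hold for every dissimilarity tensor, but they take $z_t$ of order $\sqrt{K\log t}$, far above the usual $\sqrt{\log(Kt)}$. We show that a polynomial multiplier is unavoidable for TOPS itself. Fix the exploration probability and $\eta>0$, and take any slowly growing multiplier $z_t\ge\sqrt{\log(K+t)}$ that is still at most $K^{1/3-\eta}$ at time $K^{20}$. We construct an exact Bradley-Terry instance and a fixed, non-metric dissimilarity tensor on which TOPS certifies a wrong model with probability tending to one as $K\to\infty$. We also show that the other losses in the existing analysis can be removed. With a multiplier of the original order, gaps $\Delta_j$ at least twice the heterogeneity bias, and comparable dissimilarities, TOPS stops after $\Theta(z_\tau^2\sum_j\Delta_j^{-2})$ queries, where $\tau$ is the stopping time.

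## 1 Introduction

A team that pays annotators to compare Large Language Models (LLMs) has to decide when to stop. A natural procedure fits Bradley-Terry (BT) scores, drops models that trail the leader by many standard errors, and stops when no challenger remains. This leaves one question: *How many standard errors are enough?*

Anonymous (2027) introduce such a procedure, TOPS, and use two different answers. Their experiments take the multiplier $1.645$. Their theorems take one of order $\sqrt{K\log t}$, which puts an extra factor $K$ into every bound. One might expect a finer analysis to bring it down to $\sqrt{\log(Kt)}$, because TOPS monitors only $O(K^2)$ margins and spends a constant fraction of its budget on uniform exploration.

In this work, we show that no such analysis exists under the assumptions of those theorems. The obstruction comes from challenger pruning. Overrated challengers survive longer, so a model that meets them shortly before their elimination plays mostly overrated opponents. The joint fit passes their error on to that model while reporting a small standard error.

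We make three contributions.

- We construct instances without prompt heterogeneity on which TOPS certifies a wrong model. The construction covers every fixed exploration probability, all large $K$, and slowly growing multipliers from $\sqrt{\log(K+t)}$ up to $K^{1/3-\eta}$. We choose only the scores and a fixed, non-metric dissimilarity tensor.
- We deduce that any multiplier of this slowly growing kind that is safe for all tensors forces about $K^{5/3}/\Delta^2$ queries on an instance with equal gaps $\Delta$. Counting wins needs only $\tilde O(K/\Delta^2)$.
- For a multiplier of the original order and gaps at least twice the heterogeneity bias, we determine the stopping time up to a factor depending on the score range, exploration probability and spread of dissimilarities. This removes the burn-in term and a fourth power of the number of near competitors from the earlier bounds.

## 2 Related Work

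**Inference under Adaptive Designs** The multiplier of TOPS comes from the self-normalized inequality of Abbasi-Yadkori et al. (2011). Khamaru et al. (2021) and Lattimore (2023) prove lower bounds for adaptive linear regression. They are free to design the sampling rule, so their results do not say whether a given algorithm needs wide intervals. Shin et al. (2019) study the signs of sampling and stopping biases for individual bandit arms.

**Inflation for Specific Algorithms** Closest in spirit is Hamidi & Bayati (2020). They show that linear Thompson sampling needs dimension-dependent posterior inflation, because small selection biases add up across coordinates. We borrow that principle. Their construction chooses the action sets presented to the learner, whereas our actions are fixed pairwise comparisons and uniform exploration continues throughout. Ben Yahmed et al. (2026) ask a related question about LinUCB.

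**Bradley-Terry Estimation and Selection** Gao et al. (2021) and Han et al. (2026) analyze BT fits on comparison graphs that do not depend on the outcomes. Heckel et al. (2019) identify top items from win counts, and Goldberger & Rudi (2026) study instance-optimal identification in parametric models. Beat-the-Mean (Yue & Joachims, 2011) deletes the comparisons of eliminated arms, while TOPS keeps them in its fit. Regret of recommendations also appears in decoupled bandits, where other algorithms achieve horizon-free bounds (Rouyer & Seldin, 2020). For TOPS, the only earlier guarantees we know are those of Anonymous (2027).

## 3 Problem Setup

**Preference Model** Scores satisfy $\sum_iw_i=0$ and $\|w\|_\infty\le W$. The best model $i^*$ is unique, and $\Delta_j=w_{i^*}-w_j$. On a *homogeneous* instance, each comparison is fresh and $i$ beats $j$ with probability $\sigma(w_i-w_j)$ on every prompt, where $\sigma$ is the logistic function. Theorem 5.3 also allows the heterogeneous model of Anonymous (2027). There we write $\gamma$ for their bias bound, which is zero on homogeneous instances.

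**The Algorithm** We use the analyzed version of TOPS (their Appendix C.1). Write $\phi_{ij}=e_i-e_j$, and let $\phi_r$ be the vector queried in round $r$. The estimate $\hat w_t$ minimizes the logistic loss plus $\frac12\|\cdot\|_2^2$ over $[-W,W]^K$. Set
$$\hat\Sigma_t=\Big(I+\sum_{r\le t}\sigma'(\phi_r^\top\hat w_t)\phi_r\phi_r^\top\Big)^{-1},\qquad \hat\sigma_{ij}^2=\phi_{ij}^\top\hat\Sigma_t\phi_{ij}.$$
The leader $\ell=\ell_t$ maximizes $\hat w_t$. Its challengers are
$$\mathcal C_t=\{k\ne\ell:\hat w_{t,\ell}-\hat w_{t,k}\le z_t\hat\sigma_{\ell k}\}.$$
The leader and its challengers are *active*, and they form the candidate set $U_t$. If $\mathcal C_t$ is empty, $U_t$ consists of the top $\min\{3,K\}$ models.

With probability $p\in(0,1)$, a round explores a uniform pair. Otherwise it is an *acquisition round*, which draws a pair $e\subseteq U_t$ with probability proportional to $\bar D_eA_t(e)$, where
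$$A_t(e)=\frac{\alpha_e}{1+\alpha_e\hat\sigma_e^2}\sum_{k\in U_t}(\phi_{\ell k}^\top\hat\Sigma_t\phi_e)^2,\qquad \alpha_e=\sigma'(\phi_e^\top\hat w_t).$$
The weight $\bar D_e$ is the dissimilarity of the pair summed over prompts. The original theorems allow arbitrary positive weights, and we write $\chi_D=\min_e\bar D_e/\max_e\bar D_e$. TOPS certifies $\ell_\tau$ at time $\tau=\inf\{t:\mathcal C_t=\emptyset\}$.

**Multipliers** A deterministic sequence $(z_t)$ is *admissible* if it is nondecreasing, $z_t\ge\sqrt{\log(K+t)}$, and $z_t/\log t$ is nonincreasing for $t\ge K^{10}$. For large $K$, this includes the original multiplier and the union-bound choice $\sqrt{2\log(K^2(t+1)^2/\delta)}$.

## 4 Methods

Three informal observations guide the construction. Suppose exploration has given each model about $g$ comparisons, so that errors have size $s=g^{-1/2}$.

1. A challenger overrated by $s$ survives for about $g/z$ additional comparisons.
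2. A model that plays mainly these additional comparisons inherits an error of nearly $s$.
3. That model has about $Kg/z$ comparisons, so its standard error is about $s\sqrt{z/K}$. The inherited error exceeds $z$ standard errors when $z^3\ll K$.

**Scale** Assume $\eta\le0.01$ and $z_{K^{20}}\le K^{1/3-\eta}$. Let $T$ be the first integer $T\ge K^{20}$ with $z_T\ge K^{0.3}$. Put
$$g_t=\frac{2pt}{K-1},\qquad s_t=g_t^{-1/2},\qquad (z,g,s)=(z_T,g_T,s_T),$$
$$\theta=\frac{K^\eta}{z},\qquad\theta_i=\Big(\frac{32}{p}\Big)^{i-1}\theta\quad(i=1,2,3).$$
For large $K$, admissibility gives $K^{0.3}\le z\le K^{1/3-\eta}$ and $2T\le e^K$.

**Scores** There are two *hubs* $a,b$ and two *timers* $u,v$. The remaining models are *leaves*, split as evenly as possible into fields $F_1,F_2,F_3$.

| Model | Gap to the best |
|---|---|
| $a$ | $0$ |
| $b$ | $s\sqrt\theta$ |
| leaf in $F_i$ | $2zs(1-\theta_i)$ |
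| $u,v$ | $\sqrt6\,zs$ |

**Dissimilarities** Attach $F_2$ to $a$, and attach $F_1\cup F_3$ to $b$. A hub and one of its leaves form a *star pair*. Let $\iota=T^{-4}$. The weights are $1$ on $\{u,v\}$, $\iota$ on star pairs, $\iota^2$ on other pairs avoiding the timers, and $\iota^3$ on the rest.

The timers absorb the acquisition rounds until time about $T$. The elimination of $F_1$ then inflates $b$, while $F_2$ keeps the estimate of $a$ accurate. Finally, $F_3$ occupies TOPS until exploration has removed $F_2$.

## 5 Theory

In the first two results, $W$, $p$ and $\eta>0$ are fixed and $K\to\infty$.

**Theorem 5.1 (False Certification by TOPS).** Let $(z_t)$ be admissible with $z_{K^{20}}\le K^{1/3-\eta}$. There are a homogeneous instance and positive weights $\bar D$ on which TOPS stops and certifies a suboptimal model with probability $1-o(1)$. If also $z_{K^{20}}\ge K^{0.3}$, it does so within $2K^{20}$ rounds.

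Thus the factor $K$ in the squared multiplier cannot be lowered below $K^{2/3-o(1)}$ without further assumptions on the tensor. This has a cost even on simple instances.

**Corollary 5.2 (Cost of a Safe Multiplier).** Suppose an admissible multiplier makes TOPS certify the best model with probability at least $0.9$ for all homogeneous instances and all positive weights. On the homogeneous instance with every gap equal to $\Delta=K^{-10}$, and for any weights,
$$\Pr\big(\tau\ge cK^{5/3-2\eta}/\Delta^2\big)\ge0.9-o(1),$$
where $c>0$ depends only on $W,p,\eta$.

The counting algorithm of Heckel et al. (2019) solves this instance with $\tilde O(K/\Delta^2)$ queries.

The original bounds contain two further losses. One is a burn-in of order $z_t^2K/(p\varepsilon^2)$. The other is a factor of order $m^4$, where $m$ counts the models with gap at most $\gamma+\varepsilon$. Both can be removed.

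**Theorem 5.3 (Stopping Time and Regret).** There are constants $C_0,C$ depending only on $W$ with the following property. Let $\delta\in(0,1)$ and $z_t=C_0\sqrt{K\log(K+t)+\log(1/\delta)}$, and suppose $\Delta_j\ge2\gamma$ for every $j\ne i^*$. With probability at least $1-\delta$, TOPS certifies $i^*$ at a finite time satisfying
$$\frac{z_\tau^2}{16}\sum_{j\ne i^*}\frac1{\Delta_j^2}\ \le\ \tau\ \le\ \frac{Cz_\tau^2}{(1-p)\chi_D}\sum_{j\ne i^*}\frac1{\Delta_j^2}.$$
On the same event, the process continued past $\tau$ satisfies, for every $n$,
$$\sum_{t=1}^n\Delta_{\ell_t}\le\frac{Cz_n^2}{(1-p)\chi_D}\sum_{j\ne i^*}\frac1{\Delta_j}.$$

The earlier proof counts only selected comparisons involving the leader. Ours uses the fact that $A_t$ is, up to constants, a squared Euclidean distance. Sampling proportionally to it is then as informative as uniform sampling on $U_t$, in every direction and up to a constant. Appendix A contains the proofs.

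## 6 Conclusion

When dissimilarities are comparable, proportional sampling costs TOPS only a constant factor in identification time. The remaining loss is the squared multiplier. For admissible multipliers that are safe for every tensor, its best exponent in $K$ lies between $2/3$ and $1$.

**Limitations** We do not close this gap. Our example is asymptotic and has very small score gaps, so it makes no prediction for $K=20$. Its weights are allowed by the original theorems, but they are highly uneven and are not cosine distances. Whether cosine or constant weights permit a polylogarithmic multiplier remains open. Constant multipliers such as $1.645$ are outside our statements.

## A Proof of Theorems

### A.1 Analysis Setup

Constants $c,C$ depend only on $W,p,\eta$, and only on $W$ in Appendix A.5. The symbols $\tilde O,\tilde\Omega$ also hide fixed powers of $\lambda=\log K$. Let $\alpha=\sigma'(2W)$, and let $o_r\in\{0,1\}$ indicate that the first model won round $r$. Define
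$$L_t=\sum_{r\le t}\phi_r\phi_r^\top,\qquad S_t=\sum_{r\le t}\big(o_r-\sigma(\phi_r^\top w)\big)\phi_r,\qquad x_t=\hat w_t-w.$$
We call $S_{t,i}$ the *noise* of model $i$. The counts $n_{ij}$ and $n_i$ record comparisons of a pair and of a model. We often omit $t$.

**Deterministic facts.** If a set $B$ contains exactly one of $i,j$, Cauchy–Schwarz against its indicator gives
$$\hat\sigma_{ij}^2\ge\frac1{|B|+\#\{\text{comparisons leaving }B\}}.\qquad\text{In particular, }\hat\sigma_{ij}^2\ge\frac1{1+n_i}.\tag{1}$$
For $e=\{i,j\}\subseteq U_t$ we have $\phi_{ij}=\phi_{\ell j}-\phi_{\ell i}$, so some term $|\phi_{\ell k}^\top\hat\Sigma\phi_e|$ is at least $\hat\sigma_e^2/2$. Together with $\hat\Sigma\preceq I$, this gives
$$c(1+t)^{-2}\le A_t(e)\le K.\tag{2}$$
The leader has $\hat w_\ell\ge0$, since otherwise an upward shift would lower the objective. Its first-order condition therefore gives
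$$\sum_jn_{\ell j}\big[\sigma(\hat w_\ell-\hat w_j)-\sigma(w_\ell-w_j)\big]\le S_\ell.\tag{3}$$

**Cited results.** For a martingale started at zero with increments bounded by one, the maximal Azuma inequality gives
$$\Pr\big(\exists n\in[2^j,2^{j+1}):|M_n|\ge\rho\sqrt n\big)\le2e^{-\rho^2/4}.\tag{4}$$
Hence any polynomial number of such martingales satisfy $|M_n|\le\lambda\sqrt n$ for all $n\le e^K$, with probability $1-o(1)$.

Next, let $\psi_r\in\mathbb R^m$ be predictable, let $\epsilon_r$ be conditionally centered in an interval of length one, and let $V_t=\mu I+\sum_{r\le t}\psi_r\psi_r^\top$ with $\mu>0$. By Abbasi-Yadkori et al. (2011, Theorem 1), with probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{r\le t}\epsilon_r\psi_r\Big\|_{V_t^{-1}}^2\le\tfrac14\log\det(V_t/\mu)+\tfrac12\log(1/\delta).\tag{5}$$

Finally, let $d_t(i,j)^2=\phi_{ij}^\top(I+L_t)^{-1}\phi_{ij}$. The metric $d_t$ is nonincreasing in $t$, and $d_t\le\hat\sigma\le d_t/\sqrt\alpha$. Lemma C.2 of Anonymous (2027), whose proof does not involve the multiplier, implies that with probability at least $1-\delta/3$, for all $t,i,j$,
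$$|x_i-x_j|\le C\sqrt{K\log(K+t)+\log(1/\delta)}\;d_t(i,j)+\gamma.\tag{6}$$

### A.2 Shared Lemmas

Both lemmas concern homogeneous instances and arbitrary weights.

**Lemma A.1 (Uniform Error under Exploration).** Suppose $\|w\|_\infty\le W/4$. With probability $1-o(1)$, for all $K^{10}\le t\le e^K$, the box constraint is inactive, $\sum_ix_i=0$, and $\|x_t\|_\infty=\tilde O(s_t)$.

*Proof.* By (4), every pair has at least half its expected exploration count, so $L_t\succeq(g_t/2)I$ on $\mathbf 1^\perp$. Then (6) with $\delta=1/K$ gives $|x_i-x_j|\le CKs_t=o(1)$. The fitted scores thus have range below $W$. Centering them keeps them inside the box and minimizes the penalty, which proves the first two claims.

For each nonempty set $B$ and each $2^j\le e^K$, apply (5) to the coordinates in $B$, with $\mu=2^j/K$ and $\delta=K^{-4|B|}$. The failure probabilities sum to $o(1)$. For $t\in[2^j,2^{j+1})$ and $f$ supported on $B$, we obtain
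$$|\langle S_t,f\rangle|^2\le C|B|\lambda\,\big(f^\top L_tf+g_t\|f\|_2^2\big).$$

We now use the truncation method of Stampacchia (1965). Let $h$ be at least a median of $x$, and let $f=(x-h)_+$ have support $B$. Since $|B|\le K/2$, we have $f^\top Lf\ge g_t\|f\|_2^2/4$. The first-order condition reads $\hat w+\bar Lx=S$, where $\bar L$ weights each comparison by a number in $[\alpha,1/4]$. Pairing it with $f$ gives
$$\alpha f^\top Lf\le\langle S,f\rangle+W\sqrt{|B|}\,\|f\|_2.$$
Hence $\|f\|_2^2\le C|B|\lambda s_t^2$. Raising $h$ by a suitable multiple of $s_t\sqrt\lambda$ therefore at least halves $|B|$. After $O(\log K)$ such steps the set is empty. The lower tail is symmetric. □

**Lemma A.2 (No Early Certificate).** Let $(z_t)$ be admissible and let all gaps be at most $\bar\Delta$. The probability that TOPS certifies $i^*$ by time $\bar\Delta^{-2}$ is $o(1)$.

*Proof.* Suppose it does so at time $t$, and put $n=n_{i^*}$. By (1), every margin exceeds $z_t/\sqrt{1+n}$. Margins are at most $2W$, so $n\ge1$ for large $K$. Inequality (3) gives
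$$S_{i^*}\ge\frac{\alpha nz_t}{\sqrt{1+n}}-\frac{n\bar\Delta}4\ge c\sqrt{n\log(K+n)}.$$
By (4), this has probability at most $\sum_j2(K+2^j)^{-c^2/4}=o(1)$. □

### A.3 Proof of Theorem 5.1

Decreasing $\eta$ weakens the hypothesis, so we may assume $\eta\le0.01$ and use the instance of Section 4. All its gaps are at most $3zs$. By Lemma A.2, TOPS certifies $a$ before time $\sqrt T$ with probability $o(1)$. It therefore suffices to show that the first empty challenger set from time $\sqrt T$ onward occurs by time $2T$ and has leader $b$.

Define the following times, rounded to integers:
$$T_1=K^2\sqrt T,\quad t_\pm=\Big(1\pm\frac{K^{\eta/2}}z\Big)T,\quad t_0=\Big(1+\frac{p\theta_1}4\Big)T,\quad t_i=(1+8\theta_i)T.$$
Note that $t_{i-1}=(1+p\theta_i/4)T$ for $i=1,2,3$.

Let $\omega(t)=1-z_ts_t/(zs)$. For $\sqrt T\le t\le t'$, admissibility gives $z_t\ge z/2$ and
$$(t/t')^{1/2}\le\frac{z_{t'}s_{t'}}{z_ts_t}\le(t/t')^{1/3}.\tag{7}$$
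On $[T,t_3]$, the function $\omega$ is therefore increasing and $(1/T)$-Lipschitz, with $\omega(T)=0$ and $\omega(t)\ge(t/T-1)/4$.

For a leaf $k$, let $\xi_k$ be $4s$ times its noise from exploration rounds up to $t_-$.

**The good event.** The following hold together with probability $1-o(1)$, up to time $2T$.

- **(E1)** The conclusion of Lemma A.1 holds.
- **(E2)** For each pair, its exploration count and its acquisition count at time $t$ are within $\lambda\sqrt t$ of the sums of their conditional probabilities.
- **(E3)** Each model's noise over its first $n$ comparisons is at most $\lambda\sqrt n$ in absolute value. The same holds when we count only its acquisition rounds, only its exploration rounds, or only its exploration rounds after $t_-$. In particular, $\xi_k=\tilde O(1)$.
- **(E4)** The average of $\xi$ on each field is $\tilde O(K^{-1/2})$, and the average of $\xi^2$ on $F_1$ is at least $3$.
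- **(E5)** Every acquisition round chooses a pair of the largest weight available in $U_t$.

Events (E2), (E3) and the first part of (E4) follow from (4). For the second part of (E4), the exploration noise on $F_1$ is a sum of $t_-$ bounded, centered, i.i.d. vectors whose covariance has norm $O(1/K)$. Its squared norm has mean $(1+o(1))|F_1|g/4=\Theta(T)$ and variance $O(T+T^2/K)$. By Chebyshev's inequality, the average of $\xi^2$ tends to $4$ in probability. By (2), event (E5) fails with probability $O(\iota K^3T^3)=o(1)$.

The rest of the proof is deterministic on this event.

**Step 1: The timers take over.** Fix a small constant $c_0$ and let $\sqrt T\le t\le c_0T$. All fitted margins are at most $3zs+\tilde O(s_t)$. By (1), a model is active whenever it is separated from the leader by a set of at most two models with at most $8g_t/p$ comparisons leaving that set.

At least $K/2$ models have $n_i\le4t/K$, and these are active. So $\mathcal C_t\neq\emptyset$, and by (E5) no acquisition round in this period pairs a timer with a third model. For $t\ge T_1$, at most $4g_t$ comparisons therefore leave $\{u,v\}$. If neither timer leads, both are active.

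Suppose instead that $u$ leads, the case of $v$ being symmetric. If $n_u\le8g_t$, then $v$ is active by the same criterion. Otherwise $n_{uv}\ge n_u/2$. Since $u$ has the lowest true score, every term in (3) is nonnegative. Thus $\alpha n_{uv}(\hat w_u-\hat w_v)\le\lambda\sqrt{n_u}$, and $v$ is active by (1).

Hence all acquisition rounds from $T_1$ to $c_0T$ compare $u$ with $v$.

**Step 2: Linearization.** Let $c_0T\le t\le2T$. By (E1), the leader is $a$ or $b$. Let $\Gamma_t$ be $g_tI$ plus the Laplacian of the acquisition rounds after $T_1$. By (E2), $L_t-\Gamma_t$ has norm $O(K^2\sqrt T)=O(K^{-7}g)$ on $\mathbf 1^\perp$.

All true and fitted differences are $O(zs)$, and on this range $\sigma'=1/4+O(z^2s^2)$. Replacing $\sigma'$ by $1/4$ changes a weighted Laplacian by $O(z^2s^2T)=O(K^2)$. Using (E1) and the first-order condition, we get
$$\hat\Sigma_t=4\Gamma_t^{-1}+O(K^{-7}/g)\ \text{ on }\mathbf 1^\perp,\qquad\|\Gamma_tx_t-4S_t\|_\infty\le K^{-6}\sqrt g.\tag{8}$$

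As long as acquisition uses only star pairs and the timer pair, $\Gamma_t$ is block diagonal. Consider a hub $h$ with $y_k$ acquisition rounds against leaf $k$ since $T_1$. Define
$$q_h=1,\qquad q_k=\frac{y_k}{g_t+y_k},\qquad G_h=g_t\Big(1+\sum_kq_k\Big),\qquad Y_h=\sum_ky_k,$$
with $q=0$ outside this star. Direct multiplication shows that its block of $\Gamma_t^{-1}$ is
$$\frac{qq^\top}{G_h}+\sum_k\frac{e_ke_k^\top}{g_t+y_k}.\tag{9}$$
The timer pair is a star with one leaf.

**Step 3: The timers expire.** The timers have $\Omega(T)$ mutual comparisons. By (8) and (9),
$$\hat\sigma_{\ell u}^2=\frac4{G_\ell}+\frac{2+O(1/K)}{g_t},$$
and likewise for $v$. Their margins are $\sqrt6\,zs(1+\tilde O(1/z))$. Until a star pair is played, $G_\ell=g_t$, and afterwards $G_\ell\ge g_t$. By (7) and induction, both timers are active through $t_-$, so every $y_k(t_-)=0$. Both are inactive from $t_+$ onward, as long as the block structure persists.

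**Step 4: Estimates on $[t_-,t_3]$.** This step assumes the block structure and that every $y_k\le4\theta_3g$. Steps 5–7 verify both conditions round by round. Under them, $G_h=\Theta(g+Y_h)$ and $G_h=O(\theta T)$.

*Errors.* By (E2) and (E3), a leaf has $4S_k=\xi_k/s+\tilde O(\sqrt{\theta g})$. The leaf and hub rows of (8) give
$$x_k=s\xi_k+\tilde O(s\sqrt\theta),\qquad x_h=sm_h+\tilde O\big(s\sqrt\theta+G_h^{-1/2}\big),\qquad m_h:=\frac{\sum_ky_k\xi_k}{g_t+Y_h}.\tag{10}$$

*Activity of hubs.* By (8) and (9),
$$z_t\hat\sigma_{ab}=\Theta\big(z(G_a^{-1/2}+G_b^{-1/2})\big)\ge\frac{czs}{\sqrt{K\theta}}\ge cK^{0.09}s\sqrt\theta.\tag{11}$$
This dominates $\Delta_b$ and the error terms in (10). So $b$ is active if $m_a-m_b\le\tilde O(\sqrt\theta)$, and symmetrically for $a$.

*Activity of leaves.* By (9), the variance $\phi_{\ell k}^\top\Gamma_t^{-1}\phi_{\ell k}$ exceeds $1/(g_t+y_k)$ by an amount in $[0,1/G_a+1/G_b]$. For $k\in F_i$, define the slack
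$$\Lambda_k=\theta_i-\omega(t)-\frac{y_k}{2g}+\frac{\xi_k-x_\ell/s}{2z}.$$
Divide the challenger inequality by $2zs$ and expand, using (10). For some $\zeta=\tilde O(\sqrt\theta)$,
$$\Lambda_k\ge\zeta/z\ \Rightarrow\ k\text{ is active},\qquad \Lambda_k\le-\zeta/z\ \text{ and }\ Y_a,Y_b\ge c\theta T\ \Rightarrow\ k\text{ is inactive}.\tag{12}$$
The additional expansion errors are $O(\theta^2)$ and, in the second implication, $O(1/(K\theta))$. Both are $O(\sqrt\theta/z)$. Note that the last term of $\Lambda_k$ is $\tilde O(1/z)=o(\theta)$.

*Acquisition scores.* By (9), $\Gamma_t^{-1}\phi_{hk}=(1-q_k)(q/G_h-e_k/g_t)$. Since $q_k=O(\theta)$, an active star pair has $A_t(\{h,k\})=4(1+O(\theta))\mathcal A_h$, where
$$\mathcal A_h=\frac1{g_t^2}+\frac{2q_\ell}{g_tG_h}+\sum_{j\in U_t}\frac{(q_j-q_\ell)^2}{G_h^2}\in\Big[\frac1{g_t^2},\ \frac3{g_t^2}+\frac K{G_h^2}\Big].\tag{13}$$
The quantity $\mathcal A_h$ does not depend on $k$.

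*Comparison of counts.* Let $j,k$ lie in one field and let $d\ge0$. Suppose that, at all times so far, $k$ was active whenever $j$ was active and $y_j-y_k>d$. Then
$$y_j-y_k\le d+O(\theta y_j+\lambda\sqrt T).\tag{14}$$
Indeed, consider the last time at which the difference was at most $d$. From the next round on, (13) makes the conditional probability of playing $k$ at least $1-O(\theta)$ times that of playing $j$. Now apply (E2).

**Step 5: Both hubs acquire many comparisons.** While a field $F_i$ has been entirely active, (14) applies with $d=0$. For $t\le t_{i-1}$, it gives
$$y_k\le(1+o(1))\frac{t_{i-1}-t_-}{|F_i|}\le\frac{\theta_ig}2.$$
Since also $\omega\le\theta_i/4$, (12) and induction show that

> $F_i$ is entirely active through time $t_{i-1}$.

During that period, (14) and (E4) show that $F_i$ contributes $\tilde O(\sqrt\theta)$ to $m_h$ in absolute value. In particular, both hubs are active through $t_0$.

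From $t_+$ to $t_0$, every acquisition round is therefore a star pair. By (13), each star has total score at least $cK/g^2$, and at most $CK/g^2$ once $Y_h\ge\sqrt K g$. One star reaches this count within $O(\sqrt Kg)$ rounds. The other then receives a constant share of rounds and reaches it too. From then on, both receive constant shares. Since $\sqrt Kg=o(\theta T)$,
$$Y_a,Y_b=\Theta(\theta T)\qquad\text{on }[t_0,t_3].\tag{15}$$

Both implications in (12) now apply. A leaf of $F_i$ with $y_k\ge3\theta_ig$ is inactive, which preserves the count bound assumed in Step 4. Since $\omega(t_i)\ge2\theta_i$,

> $F_i$ is entirely inactive from time $t_i$ onward.

**Step 6: The survivors inflate $b$.** Let $t\ge t_0$, and let $j,k$ lie in one field. If $\xi_k\ge\xi_j$, then (12) verifies the hypothesis of (14) with $d=4\zeta g/z$. Without this ordering, it does so with $d=\tilde O(g/z)$. Hence
$$\xi_k\ge\xi_j\ \Rightarrow\ y_k-y_j\ge-\tilde O(\sqrt\theta\,g/z),\qquad\text{and always }\ |y_k-y_j|\le\tilde O(g/z).\tag{16}$$
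For a field $F$ with average $\bar\xi$,
$$\sum_{k\in F}y_k(\xi_k-\bar\xi)=\frac1{|F|}\sum_{j,k\in F:\ \xi_k>\xi_j}(y_k-y_j)(\xi_k-\xi_j).\tag{17}$$
By (E4), (15) and (16), each field's contribution to $m_h$ lies between $-\tilde O(\sqrt\theta)$ and $\tilde O(1/(z\theta))=\tilde O(K^{-\eta})$. Consequently $x_\ell=o(s)$.

Through $t_1$, Step 5 gives $|m_a|=\tilde O(\sqrt\theta)$, so $b$ remains active. The field $F_3$ is also active, so (E5) preserves the block structure.

Now fix $j,k\in F_1$ with $\xi_k-\xi_j\ge1$. Let $r\in[t_0,t_1)$ be the last time before $t_1$ at which $j$ is active. Let $r'\le t_1$ be the first time after $r$ at which $k$ is inactive. Put $X=(y_k(r')-y_j(r))/g$.

Apply (12) to $j$ at $r$ and to $k$ at $r'$. The Lipschitz bound on $\omega$ gives
$$X+\frac{2(r'-r)}T\ge\frac{1-o(1)}z.$$
Strictly between $r$ and $r'$, the pair $\{b,k\}$ has conditional probability at least $c/K$ per round, by (13) and (15). Together with (E2) and (16) at time $r$, this gives
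$$X\ge\frac{c(r'-r)}T-o(1/z).$$
The two inequalities imply $X\ge c/z$, after decreasing $c$. Since $y_j(t_1)\le y_j(r)+1$,
$$y_k(t_1)-y_j(t_1)\ge cg/z.\tag{18}$$

By (E4), the average of $(\xi_k-\xi_j)^2$ over $F_1\times F_1$ is at least $5$, while its maximum is $\tilde O(1)$. So (18) applies to $\tilde\Omega(K^2)$ pairs. Using (16) for the remaining pairs in (17), and (E4) for $\bar\xi$, we conclude that
$$\sum_{k\in F_1}y_k(t_1)\xi_k=\tilde\Omega(Kg/z).\tag{19}$$

**Step 7: The false certificate.** From $t_1$ onward, the counts on $F_1$ are frozen, and $F_3$ contributes at least $-\tilde O(\sqrt\theta)$ to $m_b$. By (15) and (19), $m_b=\tilde\Omega(K^{-\eta})$. While $a$ stays inactive, its counts are frozen too, so $|m_a|=\tilde O(\sqrt\theta)$. Equations (10) and (11) then give
$$\hat w_b-\hat w_a=\tilde\Omega(sK^{-\eta}),\qquad z_t\hat\sigma_{ab}\le\frac{Czs}{\sqrt{K\theta}}=Cs\sqrt{\frac{z^3}{K^{1+\eta}}}\le CsK^{-2\eta}.$$
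By induction, $b$ leads and $a$ is inactive from $t_1$ until the challenger set empties.

Through $t_2$, the field $F_3$ is entirely active. From $t_2$ onward, it contains every challenger. A star pair is therefore available until the challenger set empties, which preserves the block structure. The set empties by $t_3\le2T$, and TOPS certifies $b$.

If $z_{K^{20}}\ge K^{0.3}$, then $T=K^{20}$, which proves the last claim. □

### A.4 Proof of Corollary 5.2

We may assume $\eta\le0.01$. For large $K$, Theorem 5.1 forces $z_t>K^{1/3-\eta}$ for all $t\ge K^{20}=\Delta^{-2}$. By Lemma A.2, TOPS certifies the winner after time $K^{20}$ with probability at least $0.9-o(1)$.

If $\tau>e^K$, the claimed bound holds. Otherwise, choose a non-leader with $n_j\le4\tau/K$. By (1) and Lemma A.1, its exclusion requires $cz_\tau s_\tau\le\Delta+\tilde O(s_\tau)$. Hence $\tau\ge cKz_\tau^2/\Delta^2$. □

### A.5 Proof of Theorem 5.3

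Put $\mu=(1-p)\chi_D$. Let $\operatorname{Var}_U(f)$ denote the variance of $f$ under the uniform distribution on $U$.

**Lemma A.3 (Spectral Coverage).** With probability at least $1-\delta/2$, for all $t$ and all $f\in[0,1]^K$,
$$f^\top L_tf+z_t^2\ge c\mu\sum_{r<t}\operatorname{Var}_{U_r}(f).$$

*Proof.* Fix a round, and let $v_i=(\phi_{\ell k}^\top\hat\Sigma e_i)_{k\in U}$. Then $A(\{i,j\})$ is $\|v_i-v_j\|^2$ times a factor in $[2\alpha/3,1/4]$. Center $v$ and $f$ on $U$. For independent uniform $I,J\in U$, expansion gives
$$\begin{aligned}\mathbb E\big[\|v_I-v_J\|^2(f_I-f_J)^2\big]&=2\mathbb E\big[\|v_I\|^2f_I^2\big]+2\,\mathbb E\|v_I\|^2\,\mathbb Ef_I^2+4\|\mathbb Ef_Iv_I\|^2\\&\ge\mathbb E\|v_I-v_J\|^2\operatorname{Var}_U(f).\end{aligned}$$
Thus $X_{r+1}=(\phi_{r+1}^\top f)^2\in[0,1]$ has conditional mean $\bar X_{r+1}\ge c\mu\operatorname{Var}_{U_r}(f)$.

The process $\exp\sum_{r\le t}(\bar X_r/2-X_r)$ is a supermartingale. For each $t\ge1$, apply Markov's inequality to every $f$ on the grid of mesh $1/t$, with failure probability $\delta/(4t^2(t+1)^K)$. Rounding $f$ to this grid changes both sums by $O(1)$. For large $C_0$, the total additive error is at most $z_t^2$. □

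Work on the events of Lemma A.3 and (6). For large $C_0$, the latter gives $|x_i-x_j|\le z_td_t(i,j)/16+\gamma$. Since $\gamma\le\Delta_j/2$, the definitions of leader and challenger imply that $i^*$ is always active. They also imply, for $j\ne i^*$,
$$\begin{aligned}j=\ell_t&\ \Rightarrow\ d_t(i^*,j)\ge8\Delta_j/z_t,\\ j\in\mathcal C_t&\ \Rightarrow\ d_t(i^*,j)+d_t(i^*,\ell_t)\ge c\Delta_j/z_t,\\ j\text{ inactive}&\ \Rightarrow\ d_t(\ell_t,j)\le2\Delta_j/z_t.\end{aligned}\tag{20}$$
In particular, any certificate is correct.

Define
$$Q(t)=\sum_{r<t}\frac1{|U_r|}\ge\frac tK,\qquad Q_j(t)=\sum_{r<t}\frac{\mathbf 1\{\mathcal C_r\ne\emptyset,\ j\in U_r\}}{|U_r|}\le Q(t).$$
Fix $j\ne i^*$. Let $f^\circ$ minimize $f^\top(I+L_t)f$ subject to $f_j-f_{i^*}=1$, so the minimum is $d_t(i^*,j)^{-2}$. Let $f$ be $f^\circ-f^\circ_{i^*}$ clipped to $[0,1]$. Clipping does not increase $f^\top L_tf$. Whenever $j\in U_r$, we have $\operatorname{Var}_{U_r}(f)\ge1/(2|U_r|)$. Lemma A.3 therefore gives
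$$\mu Q_j(t)\le C\big(d_t(i^*,j)^{-2}+z_t^2\big).\tag{21}$$

If $j=\ell_t$, then (21) also holds with $Q(t)$ in place of $Q_j(t)$. To see this, let $t/K\le r<t$, so that $z_t\le2z_r$. If $j\notin U_r$, then Cauchy–Schwarz and (20) give
$$|f_j-f_{\ell_r}|\le\frac{d_t(j,\ell_r)}{d_t(i^*,j)}\le\frac{2\Delta_j/z_r}{8\Delta_j/z_t}\le\frac12.$$
Since $\ell_r,i^*\in U_r$, every such round has $\operatorname{Var}_{U_r}(f)\ge1/(8|U_r|)$. The rounds before $t/K$ contribute at most $(Q(t)+1)/2$ to $Q(t)$, which proves the claim.

Combining both versions of (21) with (20) and $\Delta_j\le2W$, we obtain, for every $n$ and $t\le n$,
$$Q_j(n+1)\le\frac{Cz_n^2}{\mu\Delta_j^2},\qquad\Delta_{\ell_t}\le\frac{Cz_n}{\sqrt{\mu Q(t+1)}}.\tag{22}$$
For the first bound, use the last time up to $n$ at which $j$ is active.

Each round with $\mathcal C_t\ne\emptyset$ adds at least $1/2$ to $\sum_{j\ne i^*}Q_j$. So at most $Cz_n^2\mu^{-1}\sum_j\Delta_j^{-2}$ such rounds occur by time $n$. Since $z_n^2=O(\log n)$, the time $\tau$ is finite and satisfies the upper bound.

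Only these rounds incur regret. By (22),
$$\sum_{t\le n}\Delta_{\ell_t}\le\frac{Cz_n}{\sqrt\mu}\sum_{j\ne i^*}\sum_{t\le n}\frac{Q_j(t+1)-Q_j(t)}{\sqrt{Q(t+1)}}\le\frac{Cz_n}{\sqrt\mu}\sum_{j\ne i^*}\sqrt{Q_j(n+1)}\le\frac{Cz_n^2}\mu\sum_{j\ne i^*}\frac1{\Delta_j}.$$

Finally, $d_\tau(i^*,j)^2\ge1/(1+n_j)$, as in (1). For large $C_0$, the last line of (20) gives $n_j\ge z_\tau^2/(8\Delta_j^2)$. Since $\sum_jn_j=2\tau$, the lower bound on $\tau$ follows. □
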